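# Sharp safety margins for null proportion estimators in multiple discrete testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of the number $m_0$ of true null hypotheses are usually increased by a constant, the safety margin, before they are plugged into the Benjamini–Hochberg procedure. We ask how small this margin can be. For uniform $p$-values the answer is a second moment, equal to $4/3$ for the Pounds–Cheng estimator. For discrete $p$-values the answer changes sign. If $m$ independent tests have at most $L$ support points each, a non-degenerate estimator tolerates a negative margin of order $\sqrt m/L$. This holds for $L$ up to order $\sqrt m$, and in general no further. For fixed $L$, the critical margin is of order $-(m_0\log^{(L)}m_0)^{1/2}$, where $\log^{(L)}$ is the $L$-fold iterated logarithm. For Storey-type estimators we obtain a necessary and sufficient criterion for FDR control. Finally, we show that the original, uncorrected Pounds–Cheng estimator controls the FDR for large $m$ up to a sharp threshold $L\asymp m^{1/3}$, whose constant we determine.

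## 1 Introduction

### 1.1 Background

The procedure of Benjamini and Hochberg (1995), BH for short, controls the false discovery rate (FDR) of $m$ independent tests at level $\alpha m_0/m$. Plug-in procedures try to recover the factor $m_0/m$ with an estimator $\widehat m_0$. Given a level $\alpha\in(0,1)$ and a cap $\tau\in(0,1]$, they reject the hypotheses with the $R$ smallest $p$-values, where

$$R=\max\{k:\ p_{(k)}\le\tau,\ \ \widehat m_0\,p_{(k)}\le\alpha k\},\qquad \max\emptyset=0.\tag{1}$$

The choice $\tau=1$ imposes no cap. Two classical estimators are

$$\widehat m_0^{\rm Storey}=\frac{1+\#\{i:p_i>\lambda\}}{1-\lambda},\qquad \widehat m_0^{\rm PC}=m\wedge2\sum_{i=1}^mp_i .$$

Storey et al. (2004) proved $\mathrm{FDR}\le(1-\lambda^{m_0})\alpha$ for the first, with $\tau=\lambda$. Pounds and Cheng (2006) proposed the second with discrete tests in mind. As far as we know, FDR control has been proved only for modifications of it, starting with Zeisel et al. (2011).

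Meah and Döhler (2023) study estimators that sum transformed $p$-values, and they remove the upward bias that these sums have for discrete tests. To guarantee FDR control they add a constant, which they call a safety margin. For instance, they replace $\widehat m_0^{\rm PC}$ by $2+2\sum p_i$. Their discrete estimators keep such a margin. This raises our question: *do discrete tests need a safety margin, and what is the smallest valid one?*

The closest results are those of Ignatiadis et al. (2026). Their MD+ procedure gives each hypothesis its own positive margin, and their Storey+ procedure multiplies Storey's estimator by $1-\lambda^m$. Gao and Roquain (2026) calibrate a minimum of Storey estimators by a factor larger than one. For competition-based testing, Rajchert and Keich (2022) show that the analogous "+1" is needed.

Discrete procedures such as those of Heyse (2011) and Döhler et al. (2018) modify the critical values and profit from differences between the supports. Heyse's procedure, for example, reduces to BH when all null distributions agree (Heller and Gur, 2011). The effect studied here is present even in that case.

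### 1.2 Contributions

With discrete tests, the rejection threshold effectively stops at a support point, where the inequality in (1) typically holds with room to spare. We show that this overshoot acts as a hidden safety margin, which no choice of alternatives can remove. Our results are as follows.

- For uniform $p$-values we find the smallest valid margin. This improves the margins of Meah and Döhler and of MD+ (Proposition 2.1).
- For discrete tests we give a finite-sample bound that allows negative margins, over a range of support sizes of optimal order (Proposition 3.1 and Corollary 3.1).
- For Storey-type estimators we determine the exact worst-case FDR (Proposition 3.2).
- For supports of fixed size we identify the critical margin, including its constant (Proposition 3.3).
- We determine how discrete the tests must be for the unmodified estimator $\widehat m_0^{\rm PC}$ to control the FDR (Proposition 4.1).

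Section 2 treats uniform $p$-values, Section 3 discrete $p$-values, and Section 4 the original Pounds–Cheng estimator. Section 5 discusses the scope of the results. Proofs are in the Appendix.

### 1.3 Assumptions and estimators

Let $\mathcal H_0$ be the set of true nulls, with $m_0=|\mathcal H_0|\ge1$. The $p$-values are always independent. Under its null hypothesis, $p_i$ has distribution function $F_i$, with $F_i(t)\le t$. The non-null distributions are arbitrary. For an integer $L\ge1$, we measure discreteness by the following condition.

**(Disc$_L$)** Each null $p$-value has finite support, with at most $L$ points in $[0,\tau]$.

A discrete distribution is called *exact* if $F(s)=s$ on its support. An exact distribution is determined by its support.

Most of our results concern the estimators

$$\widehat m_0^{\,c}=c+\sum_{i=1}^mx_i(p_i),\qquad x_i:[0,1]\to[0,b]\text{ non-decreasing},\quad \int x_i\,dF_i=1,\tag{2}$$

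with margin $c\in\mathbb R$. In the notation of Meah and Döhler, the choices $x_i=g_i/\nu_i$, $x_i=g/\nu_i^{\rm resc}$ and $x_i=\bar g_{F_i}/\nu$ give their class $\mathcal F$ for uniform nulls, their rescaled estimator and their conditional mean estimator. In each case they take $c=b$, the reciprocal of the smallest normalizing constant.

### 1.4 The inverse moment bound for plug-in estimates

All estimators in this paper are coordinatewise non-decreasing. Let $p_{0,h}$ be the vector of $p$-values with $p_h$ replaced by $0$, and put $M_h=\widehat m_0(p_{0,h})$.

**Theorem 1.1** (Blanchard and Roquain, 2009, Theorem 11). *For a positive, non-decreasing estimator, procedure (1) satisfies* $\mathrm{FDR}\le\alpha\sum_{h\in\mathcal H_0}\mathrm E[1/M_h]$.

**Remark 1.1.** If $\tau=1$, every hypothesis is rejected as soon as $\widehat m_0\le\alpha m$. We may therefore replace $\widehat m_0$ by $\widehat m_0\vee\alpha m$ without changing the procedure. By Theorem 1.1, every non-decreasing estimator then controls the FDR when $m_0\le\alpha m$.

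## 2 The safety margin for uniform $p$-values

We begin with a benchmark. Put $\kappa_i=\int x_i^2\,dF_i$ and $\kappa=\max_i\kappa_i$, so that $1\le\kappa\le b$. For $h\in\mathcal H_0$, let $S_h=\sum_{j\in\mathcal H_0\setminus\{h\}}x_j(p_j)$.

**Proposition 2.1.**

(a) *For any $F_1,\dots,F_m$, we have $\sum_{h\in\mathcal H_0}\mathrm E[1/(\kappa_h+S_h)]\le1$. Hence every margin $c\ge\kappa$ gives $\mathrm{FDR}\le\alpha$.*

(b) *Let all $F_i$ be uniform and all $x_i=x$, with $x(u)=O(u)$ as $u\to0$. For every $c<\kappa$ and every $\alpha$, the FDR under the complete null exceeds $\alpha$ for all large $m$.*

For $x(u)=2u$, the smallest valid margin is thus $4/3$ rather than $2$.

Part (a) also improves MD+. By Theorem 3.4 of Ignatiadis et al. (2026), non-increasing leave-one-out weights whose null expectations sum to at most $m$ may be used in weighted BH. The margin $1/\nu_h$ of MD+ can therefore be replaced by $\kappa_h$, which is strictly smaller unless $g_h$ is almost surely $\{0,1\}$-valued.

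## 3 The safety margin for discrete $p$-values

### 3.1 A hidden margin

Write $\mathrm{FDR}=\sum_{h\in\mathcal H_0}\mathrm E\varphi_h$, where

$$\varphi_h=\mathrm E\Big[\frac{\mathbf 1\{H_h\text{ is rejected}\}}{R\vee1}\ \Big|\ (p_j)_{j\ne h}\Big]\le1 .$$

For a support point $s\le\tau$ of $p_h$, let $R_h(s)$ be the number of rejections when $p_h$ is set to $s$. Define the *overshoot* $D_h$ by

$$\Delta_h(s)=\frac{\alpha R_h(s)}s-M_h,\qquad D_h=\min\{\Delta_h(s):\Delta_h(s)\ge0\},\qquad\min\emptyset=\infty .$$

**Lemma 3.1.** *Under (Disc$_L$), we have $\varphi_h\le\alpha/(M_h+D_h)$ whenever $M_h>0$.*

Compared with Theorem 1.1, the overshoot is added to the estimator at no cost. Raising a null $p$-value increases $M_h$ and decreases $R_h(s)$, so the fluctuations of the two terms of $\Delta_h(s)$ cannot cancel. This keeps $D_h$ from concentrating near zero.

**Proposition 3.1.** *Assume (Disc$_L$) and use the estimator (2). Put*

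$$v=\min_{h\in\mathcal H_0}\operatorname{Var}S_h,\qquad d=\Big(\frac{\sqrt v}{2L}-2b\Big)_+ .$$

*If $c\ge\kappa$, then $\mathrm{FDR}\le\alpha\,(1-d/(4m_0))$. If $c\ge\kappa-u$ with $0\le u\le m_0/4$, then*

$$\mathrm{FDR}\le\alpha\Big(1-\frac{d-32u}{4m_0}\Big)+m_0e^{-m_0/(2b^2)} .$$

**Corollary 3.1.** *Let $\tau=1$.*

(a) *Assume (Disc$_L$) and $\operatorname{Var}x_i(p_i)\ge\sigma^2>0$ for $i\in\mathcal H_0$. There is $\gamma=\gamma(\alpha,\sigma,b)>0$ such that, if $L\le\gamma\sqrt m$, every margin $c\ge-\gamma\sqrt m/L$ gives $\mathrm{FDR}\le\alpha$.*

(b) *There is $C=C(\alpha)$ with the following property. For all large $m$, there are an exact null distribution with at most $C\sqrt m$ support points, including $1/2$, and a configuration of alternatives for which the margin-free estimator $2\,\#\{i:p_i>1/2\}$ gives $\mathrm{FDR}>\alpha$.*

In the range (a), the rescaled and conditional mean estimators are therefore uniformly improved by deleting their margins, and improved further by subtracting $\gamma\sqrt m/L$.

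### 3.2 An exact criterion for Storey-type estimators

Let $\widehat m_0=\psi(\#\{i:p_i>\lambda\})$, where $\lambda\in(0,1)$ and $\psi$ is positive and non-decreasing. For a set $\mathcal K$ of integers, let $\lceil k\rceil_{\mathcal K}$ be the smallest element of $\mathcal K$ that is at least $k$, or $\infty$ if there is none. With the convention $1/\psi(\infty)=0$, define the *rounded inverse moment*

$$\Gamma_L(n)=n\max_{\mathcal K\subset\{0,\dots,n-1\},\ |\mathcal K|\le L}\ \mathrm E\,\frac1{\psi(\lceil N\rceil_{\mathcal K})},\qquad N\sim\mathrm{Bin}(n-1,1-\lambda).$$

**Proposition 3.2.** *Under (Disc$_L$), we have $\mathrm{FDR}\le\alpha\,\Gamma_L(m_0)$.*

*If $\tau<1$, then for each $m_0$ the supremum of $\mathrm{FDR}/\alpha$ over $m$, $\alpha$ and all configurations satisfying (Disc$_L$) equals $\Gamma_L(m_0)$. It is approached with a common exact null distribution. Thus $\psi$ gives FDR control in all these situations if and only if $\Gamma_L(n)\le1$ for all $n$.*

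For Storey's estimator, let $Z\sim\mathrm{Bin}(n,1-\lambda)$. The identity $n(1-\lambda)\mathrm P(N=k-1)=k\,\mathrm P(Z=k)$ gives

$$\Gamma_L(n)=\max_{\mathcal K\subset\{1,\dots,n\},\ |\mathcal K|\le L}\ \mathrm E\,\frac Z{\lceil Z\rceil_{\mathcal K}} .$$

This equals the classical factor $1-\lambda^n$ when $L\ge n$, and is strictly smaller otherwise. Storey's estimator may therefore be multiplied by $\max_{n\le m}\Gamma_L(n)$, which improves the factor $1-\lambda^m$ of Storey+ whenever $L<m$.

**Example 3.1.** With $\tau=0.05$, the two-sided Wilcoxon rank-sum test has $L=1$ for two samples of size four, and $L=3$ for two samples of size five. For Storey's estimator with $\lambda=1/2$,

$$\Gamma_1(10)\approx0.65,\qquad \Gamma_2(10)\approx0.80,\qquad \Gamma_1(100)\approx0.82,$$

whereas the classical factor exceeds $0.999$ in each case.

For $L=1$ and $\tau<1$, the criterion even yields a pointwise smallest valid function,

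$$\psi^*(k)=\max_{n\ge1}\ n\,\mathrm P\big(\mathrm{Bin}(n-1,1-\lambda)\le k\big).$$

For $\lambda=1/2$ its first values are $1,\ 9/4,\ 7/2$, against Storey's $2,\ 4,\ 6$.

### 3.3 The critical margin for supports of fixed size

For fixed $L$, the hidden margin is of larger order than $\sqrt{m_0}$. Let $\log^{(0)}n=n$ and $\log^{(l)}n=\log\log^{(l-1)}n$.

**Proposition 3.3.** *Fix $L,\alpha,b$ and $\sigma>0$, and assume (Disc$_L$). Let $n=m_0\to\infty$, and use (2) with $c=O(\sqrt{n\log n})$.*

(a) *If $\operatorname{Var}x_i(p_i)\ge\sigma^2$ for $i\in\mathcal H_0$, then, uniformly over the tests and the alternatives,*

$$\mathrm{FDR}\le\alpha\Big(1-\frac{c+(\sigma-o(1))\sqrt{n\log^{(L)}n}}n\Big).$$

(b) *Let all tests share a fixed exact null distribution whose support points in $[0,\tau]$ are $s_1<\dots<s_L$. Let all $x_i=x$, where $x$ vanishes on $[0,\tau]$ and has null variance $\sigma^2$. The supremum of the FDR over the number of alternatives and their distributions on the common support is*

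$$\alpha\Big(1-\frac{c+(\bar\sigma+o(1))\sqrt{n\log^{(L)}n}}n\Big),\qquad\bar\sigma^2=\sigma^2+2\alpha+\alpha^2\,\frac{1-s_L}{s_L}.$$

(c) *The minimum of a fixed number of estimators as in (a), each with $c=0$, gives $\mathrm{FDR}\le\alpha$ for all large $m_0$. If $\tau=1$, it does so for all large $m$, whatever $m_0$ is.*

In the setting of (b), the critical margin is $-(\bar\sigma+o(1))(m_0\log^{(L)}m_0)^{1/2}$, so each additional support point costs one more logarithm. Letting $\alpha\to0$ shows that $\sigma$ is the best constant in (a) that does not depend on $\alpha$. Part (c) says that, for large enough $m$, one may compute several margin-free estimators and use the smallest without any correction.

## 4 The original Pounds–Cheng estimator

Let $\tau=1$. The estimator $\widehat m_0^{\rm PC}$ has no margin and is also truncated at $m$, so its procedure rejects everything that BH rejects.

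For uniform $p$-values it fails whenever $\alpha(m+1)<m$. Indeed, under the complete null BH makes a rejection with probability exactly $\alpha$. The plug-in procedure also makes one when each $p_{(k)}$ lies just above $\alpha k/m$, where BH makes none.

For discrete $p$-values there is a sharp transition. Put

$$I=\alpha-1-\log\alpha,\qquad L_m^*=\frac32\Big(\frac{3m}I\Big)^{1/3}.$$

**Proposition 4.1.** *Fix $\alpha,\varepsilon\in(0,1)$ and use $\widehat m_0^{\rm PC}$ with $\tau=1$. For all $m\ge m(\alpha,\varepsilon)$, the following hold.*

(a) *Under (Disc$_L$) with $L\le(1-\varepsilon)L_m^*$, we have $\mathrm{FDR}\le\alpha$.*

(b) *There is an exact null distribution with at most $(1+\varepsilon)L_m^*$ support points for which $\mathrm{FDR}>\alpha$ under the complete null.*

(c) *If at least one null hypothesis is false, (Disc$_L$) with $L\le\sqrt{\alpha m/\log m}$ suffices for $\mathrm{FDR}\le\alpha$.*

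The null distributions in (a) and (c) may be different and unknown.

The cube root comes from two competing uses of the support. Placing $k$ points at the first BH critical values reduces the unused level of BH to about $e^{-Ik}$. Spreading the other $L-k$ points evenly makes $2\sum p_i<m$ as likely as possible, with probability about $\exp\{-3m/(2(L-k)^2)\}$. Control fails when the second quantity exceeds the first, and this first becomes possible at $k=L/3$.

## 5 Discussion

The inverse moment bound gives the right margin for uniform $p$-values, but it misses a term of order at least $\sqrt{m_0}/L$ for discrete ones. This term remains after the null bias of the estimator has been removed.

The relative gain vanishes as $m$ grows, so it matters most for small supports and moderate $m$, where Proposition 3.2 applies directly. Propositions 3.3 and 4.1 are asymptotic. The iterated logarithm diverges extremely slowly, and the violation established in Proposition 4.1(b) is very small.

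We have not matched the constants $\gamma$ and $C$ in Corollary 3.1. Our results do not cover dependent tests or the expected randomized estimator of Meah and Döhler. Sharpness refers throughout to the plug-in procedure (1), and we make no comparison with closure-based improvements of BH (Goeman, 2026; Ramdas, 2026).

## Appendix A. Auxiliary results and proofs

We write $n=m_0$ and condition on the non-null $p$-values. We repeatedly use that $R$ is non-increasing in each $p$-value. An event is *negligible* if its probability is $O(n^{-a})$ for every $a$.

### A.1 Auxiliary results

We first recall three standard facts.

*Leave-one-out identity.* Suppose that $\widehat m_0$ does not change as $p_h$ varies in $[0,\delta]$, where $\delta\le\tau$. Let $K_h$ be the number of rejections at $p_{0,h}$, and let $T_h=\alpha K_h/M_h$. If $0<T_h\le\delta$, then $H_h$ is rejected exactly when $p_h\le T_h$, and in that case $R=K_h$. On this event,

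$$\varphi_h=\frac{F_h(T_h)}{K_h}=\frac\alpha{M_h}\cdot\frac{F_h(T_h)}{T_h}.\tag{3}$$

*Expansion of an inverse moment.* Suppose that $|A|=O(n)$, and that $|A-n|=O(n^{2/3})$ on an event $G$ with negligible complement. The identity $n/A=1-(A-n)/n+(A-n)^2/(nA)$ gives

$$n\,\mathrm E[1/A;G]=1-\frac{\mathrm E(A-n)}n+(1+o(1))\frac{\mathrm E(A-n)^2}{n^2}+o(1/n).\tag{4}$$

*A boundary crossing bound.* For $r$ independent uniform variables and $0\le ra\le1$, we have $\mathrm P(U_{(i)}>ia\text{ for all }i)=1-ra$ (Daniels, 1945). Apply this to $m-k$ uniform variables conditioned to exceed $\alpha k/m$, and then use stochastic ordering. Any $m-k$ independent super-uniform variables $w_j$ satisfy

$$\mathrm P\big(w_{(i)}>\alpha(k+i)/m\text{ for all }i\big)\ge(1-\alpha)(1-\alpha k/m)^m.\tag{5}$$

The next lemma adapts the concentration argument of Chen and Shao (2001) to monotone perturbations of a sum.

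**Lemma A.1.** *Let $S=\sum_jx_j(p_j)$, with independent $p_j$, non-decreasing $x_j$ valued in $[0,b]$, and $\operatorname{Var}S>0$. Let $Y=Y(p)$ be such that $Y-S$ is coordinatewise non-decreasing. Then, for $d\ge0$,*

$$\mathrm P(-d\le Y\le0)\le\frac{d+2b}{\sqrt{\operatorname{Var}S}}.$$

*Proof.* Let $f(y)$ be the projection of $y+d/2$ onto $[-d/2-b,\ d/2+b]$. Put $X_j=x_j(p_j)$, and let $X_j'$ and $Y'$ result from replacing $p_j$ by an independent copy.

The differences $X_j-X_j'$ and $Y-Y'$ never have opposite signs, and $|Y-Y'|\ge|X_j-X_j'|$. On $E=\{-d\le Y\le0\}$ we therefore have $|f(Y)-f(Y')|\ge|X_j-X_j'|$, because the right side is at most $b$. By exchangeability,

$$\operatorname{Cov}(X_j,f(Y))=\tfrac12\mathrm E\big[(X_j-X_j')(f(Y)-f(Y'))\big]\ge\tfrac12\mathrm E\big[(X_j-X_j')^2;E\big]\ge\tfrac12\operatorname{Var}(X_j)\,\mathrm P(E).$$

The last step follows by conditioning on $p$. Sum over $j$ and use $\operatorname{Cov}(S,f(Y))\le(d/2+b)\sqrt{\operatorname{Var}S}$. ∎

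**Lemma A.2.** *Fix integers $L,q\ge1$ and constants $B,\rho>0$. Let $p_1,\dots,p_r$ be independent. Let each of $\Sigma_1,\dots,\Sigma_q,\Xi$ be of the form $\sum_jy_j(p_j)$, with non-decreasing $y_j$ and $|y_j|\le B$. Assume $\operatorname{Var}\Xi\le r$ and $\operatorname{Cov}(\Sigma_a,\Xi)\ge\rho r$ for all $a$. Let $\Delta_1,\dots,\Delta_L$ satisfy*

$$\Delta_l(p)-\Delta_l(p')\ge\min_a\{\Sigma_a(p')-\Sigma_a(p)\}\qquad\text{whenever }p\le p',$$

*and put $D=\min\{\Delta_l:\Delta_l\ge0\}$. Then, uniformly as $r\to\infty$,*

$$\sup_{0\le d\le r/\log r}d\,\mathrm P(D>d)\ge(\rho-o(1))\sqrt{r\log^{(L)}r}.$$

*Proof.* Fix $\varepsilon\in(0,1)$ and define

$$z_0=0,\qquad z_i=(1-\varepsilon)\sqrt{\log^{(L+1-i)}r}\quad(1\le i\le L),$$

$$d_i=(1-\varepsilon)\rho\sqrt r\,z_{i+1}\quad(0\le i<L),\qquad d_L=r/\log r .$$

Let $\xi_j$ be the centered summands of $\Xi$. Let $Q_i$ have density $\prod_j(1+z_i\xi_j/\sqrt r)$ with respect to $\mathrm P$, which is positive for large $r$. Since $\xi_j$ is non-decreasing, the marginals increase stochastically with $i$. Coordinatewise quantile coupling gives vectors $p^0\le\dots\le p^L$ with $p^i\sim Q_i$.

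The increment $\Sigma_a(p^{i+1})-\Sigma_a(p^i)$ is a sum of independent terms in $[0,2B]$. Its mean $\mu$ is at least $\rho\sqrt r(z_{i+1}-z_i)$, and its variance is at most $2B\mu$. Since $z_i=o(z_{i+1})$, Chebyshev's inequality shows that, with probability $1-o(1)$, this increment exceeds $d_i$ for all $a$ and all $i<L$.

On that event, $\Delta_l(p^i)\in[0,d_i]$ forces $\Delta_l(p^{i'})<0$ for every $i'>i$. So each $l$ satisfies $\Delta_l(p^i)\in[0,d_i]$ for at most one of the $L+1$ indices $i$. Some index therefore has $D(p^i)>d_i$, and

$$\sum_{i=0}^LQ_i(D>d_i)\ge1-o(1).$$

If $\mathrm P(D>d_0)\ge1-\varepsilon$, the choice $d=d_0$ gives the lower bound $(1-\varepsilon)^3\rho\,(r\log^{(L)}r)^{1/2}$.

Otherwise, for large $r$, some $i\ge1$ has $Q_i(D>d_i)\ge\varepsilon/(2L)$. By Taylor expansion, $\log(dQ_i/d\mathrm P)$ has mean at most $z_i^2/2+o(1)$ and variance $O(z_i^2)$ under $Q_i$. It is thus at most $z_i^2/2+O(z_i)$ outside a set of $Q_i$-probability $\varepsilon/(4L)$. Hence, for large $r$,

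$$\mathrm P(D>d_i)\ge\frac\varepsilon{4L}\,e^{-z_i^2/2-O(z_i)}\ge\big(\log^{(L-i)}r\big)^{-(1-\varepsilon)/2}.$$

It follows that $d_i\,\mathrm P(D>d_i)\ge\sqrt r\,(\log^{(L-i)}r)^{\varepsilon/3}$, which is of larger order than $(r\log^{(L)}r)^{1/2}$. As $\varepsilon$ is arbitrary, the lemma follows. ∎

**Lemma A.3.** *Let $p_1,\dots,p_r$ be independent, super-uniform and finitely supported. Suppose that the squared point masses of each sum to at least $\delta\in(0,1/3]$. Then*

$$\mathrm P\Big(2\sum_jp_j\le r+2\Big)\le\exp\big\{6\delta-\tfrac32r\delta^2(1-24\delta)\big\}.$$

*Proof.* Write one of the variables as $p=F^{-1}(U)$ with $U$ uniform, and put $y=2F(p)-1$. Then $2U-1\le y\le2p-1$, and $\mathrm Ey$ is the sum of the squared point masses. Since $y^2-(2U-1)^2\le2\{y-(2U-1)\}$, we have $\mathrm Ey^2\le1/3+2\mathrm Ey$.

For $|t|\le1$ we have $e^{-t}\le1-t+t^2/2+|t|^3$. So, for $\theta\in[0,1]$,

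$$\mathrm Ee^{-\theta(2p-1)}\le\mathrm Ee^{-\theta y}\le\exp\{-\theta(1-\theta)\delta+\theta^2/6+\theta^3\}.$$

Apply Markov's inequality with $\theta=3\delta$. ∎

### A.2 Proofs of the main results

**Proof of Proposition 2.1.** (a) Let $X_h=x_h(p_h)$, and use the convention $0/0=0$. For $a\ge0$, the Cauchy–Schwarz inequality gives

$$1=(\mathrm EX_h)^2\le\mathrm E\Big[\frac{X_h}{X_h+a}\Big]\,(\kappa_h+a).$$

By independence, $\mathrm E[1/(\kappa_h+S_h)]\le\mathrm E[X_h/\sum_{j\in\mathcal H_0}X_j]$. These ratios sum to at most one, a device familiar from weighted adaptive procedures (see Ignatiadis et al., 2026). Theorem 1.1 gives FDR control.

(b) Under the complete null, $\mathrm{FDR}=\mathrm P(R\ge1)$. This can only decrease if we lower the cap to $\delta=m^{-2/3}$ and replace $x(u)$ by $x(u\vee\delta)$. For the modified procedure,

$$\mathrm EM_1=m+c-1+o(1),\qquad\operatorname{Var}M_1=m(\kappa-1)+o(m).$$

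Let $G$ be the event that $|M_1-m|\le m^{2/3}$ and that at most $m\delta+m^{1/4}$ of $p_2,\dots,p_m$ lie in $[0,\delta]$. Its complement is negligible by Bernstein's inequality. On $G$, we have $T_1\le(\alpha+o(1))\delta\le\delta$. By (3) and (4),

$$\mathrm{FDR}\ge\alpha m\,\mathrm E[1/M_1;G]=\alpha\Big(1+\frac{\kappa-c+o(1)}m\Big).\qquad∎$$

**Proof of Lemma 3.1.** Fix the other $p$-values, and let $s$ be the largest support point at which $H_h$ is rejected. If there is none, $\varphi_h=0$. Otherwise $sM_h\le\alpha R_h(s)$, so $\Delta_h(s)\ge0$ and therefore $\Delta_h(s)\ge D_h$. For $p_h\le s$ we have $R\ge R_h(s)$. Thus

$$\varphi_h\le\frac s{R_h(s)}=\frac\alpha{M_h+\Delta_h(s)}\le\frac\alpha{M_h+D_h}.\qquad∎\tag{6}$$

**Proof of Proposition 3.1.** Put $A=\kappa+S_h$. We claim that

$$\mathrm E\frac1{A+D_h}\le\mathrm E\frac1A-\frac d{4n^2}.\tag{7}$$

We may assume $d>0$. Lemma A.1 applies to $S=S_h$ and each $Y=-\Delta_h(s)$. A union bound gives $\mathrm P(D_h\le d)\le L(d+2b)/\sqrt v=1/2$. For $E=\{D_h>d\}$, Jensen's inequality then yields

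$$\mathrm E\Big[\frac1A-\frac1{A+D_h}\Big]\ge\mathrm E\Big[\frac d{(A+d)^2};E\Big]\ge\frac d{2\,(\mathrm E[A\mid E]+d)^2}.$$

Since $\operatorname{Var}A\le nb$, we have

$$\mathrm E[A\mid E]\le\mathrm EA+2\,\mathrm E(A-\mathrm EA)_+\le n+b+\sqrt{nb}.$$

Also $0<d\le\sqrt{nb}/2-2b$, which forces $b<n/16$. Hence $\mathrm E[A\mid E]+d\le11n/8$, and (7) follows.

If $c\ge\kappa$, then $M_h\ge A$. Summing (7) over $h$ and using Lemma 3.1 and Proposition 2.1(a) gives the first bound.

If $c\ge\kappa-u$, then $M_h\ge A-u$. On $\{A\ge n/2\}$ we have $1/(A-u+D_h)\le1/(A+D_h)+8u/n^2$. The complement has probability at most $e^{-n/(2b^2)}$ by Hoeffding's inequality, and there we use $\varphi_h\le1$. Summing gives the second bound. ∎

**Proof of Corollary 3.1.** (a) By Remark 1.1 we may assume $n>\alpha m$. The hypothesis gives $\sqrt m/L\ge1/\gamma$, and so $m\ge\gamma^{-2}$. Take

$$u=\kappa+\gamma\sqrt m/L\le(b+1)\gamma\sqrt m/L .$$

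If $\gamma$ is small enough, then $d\ge\sigma\sqrt{\alpha m}/(4L)$, $d-32u\ge1$, $u\le n/4$ and $ne^{-n/(2b^2)}\le\alpha/(4n)$. Proposition 3.1 gives the claim.

(b) Fix $0<\varepsilon\le1-\alpha$. The constants in $O(\cdot)$ below depend only on $\alpha$. Take $n=\lfloor4\alpha m/(1+3\alpha)\rfloor$ and place all non-null $p$-values at $1/8$.

Let $F$ be exact, supported on $1$ and on a grid in $[1/8,1/2]$ that contains both endpoints. On the pieces $i\le\sqrt n\,|t-1/4|\le i+1$, for $i=0,1,\dots$, use mesh at most $\varepsilon(1+i^2)/n$. This takes $O(\sqrt n/\varepsilon)$ points and gives

$$0\le t-F(t)\le\varepsilon\{1/n+(t-1/4)^2\},\qquad t\in[1/8,1/2].\tag{8}$$

Fix a null index $h$. Let $V(t)$ count the other null $p$-values in $[0,t]$, and put $\xi=1+\sup_t|V(t)-nF(t)|$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathrm E\xi^2=O(n)$ and the event $G=\{\xi\le n^{2/3}\}$ has negligible complement. Moreover $M_h=n+O(\xi)$.

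Work on $G$, where $T_h\le\alpha m/M_h=O(1)$. Let $N(t)$ count the entries of $p_{0,h}$ in $[0,t]$. For bounded $t\ge1/8$,

$$\alpha N(t)-tM_h=n\big\{(1-\alpha)(1/4-t)-\alpha(t-F(t))\big\}+O(\xi).$$

The threshold $T_h$ is the largest $t$ at which the left side is non-negative, and the left side vanishes there. For large $n$, the display is positive at $1/8$ and negative from $1/2$ on, so $T_h\in[1/8,1/2)$. Evaluating it at $T_h$ and using (8) gives $|T_h-1/4|=O(\xi/n)$. Using (8) again,

$$1-F(T_h)/T_h=O\big(\varepsilon(1/n+\xi^2/n^2)\big).$$

Finally, $\mathrm EM_h=\operatorname{Var}M_h=n-1$. By (3) with $\delta=1/2$, and by (4),

$$\mathrm{FDR}\ge\alpha\Big(1+\frac{2-O(\varepsilon)+o(1)}n\Big).$$

This exceeds $\alpha$ for small $\varepsilon$ and large $m$. ∎

**Proof of Proposition 3.2.** For the upper bound we use a chain argument, in the spirit of Erdős (1945). Fix $h\in\mathcal H_0$ and write each other null $p$-value as $p_j=F_j^{-1}(U_j)\ge U_j$, with $U_j$ uniform.

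We generate these $U_j$ from independent ingredients: variables $U_j^-$ uniform on $[0,\lambda]$, variables $U_j^+$ uniform on $(\lambda,1]$, a uniformly random ordering of the indices, and $N\sim\mathrm{Bin}(n-1,1-\lambda)$. The first $N$ indices receive $U_j^+$ and the others receive $U_j^-$.

Condition on everything except $N$. The $p$-values are then non-decreasing functions of the value $k$ of $N$, and $\widehat m_0\ge\psi(k)$. Let $R(s,k)$ be the number of rejections when $p_h=s$ and $N=k$. For each support point $s\le\tau$, let $k_s$ be the largest $k$ at which $H_h$ is rejected with $p_h=s$, if there is one. The set $\mathcal K$ of these $k_s$ has at most $L$ elements and does not depend on $N$.

Let $s$ be the largest support point at which $H_h$ is rejected for the realized $N$ (if there is none, $\varphi_h=0$). Then $k_s\ge N$. As in (6),

$$\varphi_h\le\frac s{R(s,N)}\le\frac s{R(s,k_s)}\le\frac\alpha{\psi(k_s)}\le\frac\alpha{\psi(\lceil N\rceil_{\mathcal K})}.$$

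Taking expectations and summing over $h$ gives $\mathrm{FDR}\le\alpha\Gamma_L(n)$.

For sharpness, let $\mathcal K=\{k_1>\dots>k_r\}$ attain the maximum, and put $s_l=(\tau\wedge\lambda)\psi(k_r)/\psi(k_l)$. The exact distribution on $\{s_1,\dots,s_r,\lambda,1\}$ satisfies (Disc$_L$) because $\tau<1$. Place $m_1$ non-null $p$-values at $s_1$ and take $\alpha=s_r\psi(k_r)/m_1$. Then $s_l\psi(k_l)=\alpha m_1$ for every $l$.

Here $N$ is the number of $p$-values other than $p_h$ that exceed $\lambda$. If $N\le k_l$ and $p_h\le s_l$, then $\widehat m_0s_l\le\alpha m_1$, and so $H_h$ is rejected. Since $R\le m_1+n$,

$$\mathrm{FDR}\ge\frac n{m_1+n}\,\mathrm E\,\frac{\alpha m_1}{\psi(\lceil N\rceil_{\mathcal K})}=\frac{m_1}{m_1+n}\,\alpha\,\Gamma_L(n).$$

Now let $m_1\to\infty$. ∎

**Proof of Proposition 3.3.** Put $r=n-1$, $A=c+S_h$ and $G=\{|S_h-n|\le n^{2/3}\}$. The complement of $G$ is negligible, and (4) gives

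$$n\,\mathrm E[1/A;G]=1-c/n+O(n^{-1}\log n).\tag{9}$$

For any random $D\ge0$ and any $d\le r/\log r$, we have

$$\frac1A-\frac1{A+D}\ge(1-o(1))\frac d{n^2}\qquad\text{on }G\cap\{D>d\}.\tag{10}$$

(a) Apply Lemma A.2 to the functions $\Delta_h(s)$, padded with copies of $-1-S_h$ if there are fewer than $L$. Take $\Sigma_1=S_h$, $\Xi=S_h\sqrt{r/\operatorname{Var}S_h}$ and $\rho=\sigma$. With (9) and (10), this gives

$$n\,\mathrm E\Big[\frac1{A+D_h};G\Big]\le1-\frac{c+(\sigma-o(1))\sqrt{n\log^{(L)}n}}n .$$

Since $M_h\ge A$, the result follows from Lemma 3.1 on $G$ and from $\varphi_h\le1$ off $G$.

(b) Let $N_l=1+\#\{j\ne h:p_j\le s_l\}$ and $\Delta_l=\alpha N_l/s_l-M_h$. Let $J$ be the largest $l$ with $\Delta_l\ge0$. If there is none, put $\Delta_J=\infty$; in that case $H_h$ is never rejected.

All $p$-values lie in the common support, and $x$ vanishes on $[0,\tau]$. So, when $J$ exists, $H_h$ is rejected exactly when $p_h\le s_J$, and then $R=N_J$. In both cases, on $G$,

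$$\varphi_h=\frac\alpha{M_h+\Delta_J}.\tag{11}$$

Up to an additive constant, $-\Delta_l$ equals $\Sigma_l=\sum_{j\in\mathcal H_0\setminus\{h\}}y_l(p_j)$, where

$$y_l(p)=x(p)-\frac\alpha{s_l}\mathbf 1\{p\le s_l\}.$$

Each $y_l$ is non-decreasing, and direct calculation gives $\operatorname{Cov}(y_l,y_L)=\bar\sigma^2$ for every $l\le L$. Lemma A.2 applies with $\Xi=\Sigma_L/\bar\sigma$ and $\rho=\bar\sigma$. Since $\Delta_J\ge\min\{\Delta_l:\Delta_l\ge0\}$, the upper bound follows as in (a).

For the lower bound, let $\sigma_l^2=\operatorname{Var}y_l$, so that $\sigma_L=\bar\sigma$. Place all alternatives at $s_1,\dots,s_L$, with $a_l$ of them in $[0,s_l]$. Choose $a_l$ as the smallest integer for which $\mathrm E\Delta_l\ge\sigma_l(r\log^{(l)}r)^{1/2}$; equality then holds up to $O(1)$. This placement is possible for large $n$, because $a_l\sim ns_l(1-\alpha)/\alpha$ increases with $l$. In this configuration $M_h=A$.

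Cramér's theorem states that a standardized sum of $r$ bounded i.i.d. variables exceeds $z$ with probability asymptotic to $1-\Phi(z)$ when $0\le z=o(r^{1/6})$ (Feller, 1971, XVI.7). It gives

$$\mathrm P(\Delta_l<0)=O\big((\log^{(l-1)}r)^{-1/2}\big).$$

For $l<L$, it follows that

$$\mathrm E[(\Delta_l)_+;\Delta_{l+1}<0]\le\mathrm E\Delta_l\cdot\mathrm P(\Delta_{l+1}<0)+\sigma_l\sqrt r=O(\sqrt n).$$

Splitting according to the value of $J$, we obtain

$$\mathrm E[\Delta_J\wedge n]\le\mathrm E(\Delta_L)_++\sum_{l<L}\mathrm E[(\Delta_l)_+;\Delta_{l+1}<0]+n\,\mathrm P(\Delta_1<0)\le\bar\sigma\sqrt{n\log^{(L)}n}+O(\sqrt n).$$

On $G$ we have $1/A-1/(A+\Delta_J)\le(1+o(1))(\Delta_J\wedge n)/n^2$. Together with (9) and (11), this gives the matching lower bound.

(c) Let $\Sigma_1,\dots,\Sigma_q$ be the sums $S_h$ of the $q$ estimators, and put $\Xi=\sum_a\Sigma_a/(qb)$. Then $\operatorname{Var}\Xi\le r$. Non-decreasing functions of one variable have non-negative covariance, so $\operatorname{Cov}(\Sigma_a,\Xi)\ge\rho r$ with $\rho=\sigma^2/(qb)$. The increment of a minimum is at least the minimum of the increments, so Lemma A.2 applies to the $\Delta_h(s)$.

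Now take $A=\min_a\Sigma_a$, and let $G$ require $|\Sigma_a-n|\le n^{2/3}$ for all $a$. Then (4) gives $n\,\mathrm E[1/A;G]=1+O(n^{-1/2})$. The gain from (10) is at least $(\rho-o(1))(\log^{(L)}n/n)^{1/2}$, which is larger for large $n$. The last assertion follows from Remark 1.1. ∎

**Proof of Proposition 4.1.** We begin with (c). By Remark 1.1 we may floor the estimator at $\alpha m$ and assume $\alpha m<n<m$.

The squared point masses of each null $p$-value sum to at least $1/L\ge\delta$, where $\delta=\sqrt{\log m/(\alpha m)}$. Since $m\ge n+1$, Lemma A.3 with $r=n-1$ gives $\mathrm P(M_h<n+1)\le m^{-3/2+o(1)}$. By Theorem 1.1, for large $m$,

$$\mathrm{FDR}\le\frac{\alpha n}{n+1}+m^{-3/2+o(1)}\le\alpha .$$

It remains to consider the complete null. Let $\beta$ be the probability that BH makes a rejection, and let $K_h$ refer to BH. By (3),

$$\alpha-\beta=\sum_{h=1}^m\mathrm E\,\frac{\alpha K_h/m-F_h(\alpha K_h/m)}{K_h},\tag{12}$$

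and every term inside the expectations is non-negative.

(a) The two procedures agree when $2\sum p_j\ge m$. It therefore suffices to show that

$$\mathrm P\Big(2\sum_jp_j<m\Big)\le\alpha-\beta.\tag{13}$$

Let $k\ge1$ be the smallest integer such that $F_h(\alpha k/m)\le\alpha(k-1/2)/m$ for some $h$. For $1\le l<k$, every $F_j$ then has a point mass in $(\alpha(l-1)/m,\ \alpha l/m]$. Since $F_j(\alpha L/m)<1$, such a $k$ exists and $k\le L$. The remaining support points number at most $L-k+1$ and carry mass at least $1-L/m$. Hence the squared point masses of each $F_j$ sum to at least

$$\frac{(1-L/m)^2}{L-k+1}.\tag{14}$$

We have $K_h=k$ if $k-1$ of the other $p$-values are at most $\alpha(k-1)/m$ and the remaining $m-k$ satisfy the event in (5). Different choices of the $k-1$ indices give disjoint events. By minimality of $k$,

$$\mathrm P(K_h=k)\ge\binom{m-1}{k-1}\Big(\frac{\alpha(k-3/2)}m\Big)^{k-1}(1-\alpha)\Big(1-\frac{\alpha k}m\Big)^m .$$

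By Stirling's formula, this is at least $e^{-Ik-O(\log m)}$, uniformly for $k=O(m^{1/3})$. Therefore (12) gives

$$\alpha-\beta\ge\frac\alpha{2mk}\,\mathrm P(K_h=k)\ge e^{-Ik-O(\log m)} .$$

Now define $\delta>0$ by $\delta^2=(1+\varepsilon)\,2I\,(k+(\log m)^2)/(3m)$. The inequality $ab^2\le\frac4{27}(a+b)^3$ for $a,b\ge0$, together with $(L_m^*)^3=81m/(8I)$, gives

$$\delta^2(L-k+1)^2\le(1+\varepsilon)(1-\varepsilon)^3+o(1).$$

The limit on the right is less than one, so $\delta$ is at most (14) for large $m$. Since $\delta\to0$, Lemma A.3 bounds the left side of (13) by $2\exp\{-Ik-I(\log m)^2\}$. This proves (13).

(b) Let $\ell=\lfloor(1+\varepsilon)L_m^*/3\rfloor-1$. Take the exact distribution on

$$\{\alpha l/m:1\le l\le\ell\}\ \cup\ \{\alpha/(m-1)\}\ \cup\ \{j/(2\ell):1\le j\le2\ell\},$$

which has at most $3\ell+1\le(1+\varepsilon)L_m^*$ points. Only the events $K_h>\ell$ contribute to (12). By Chernoff's bound,

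$$\alpha-\beta\le\alpha\sum_{k=\ell+1}^m\mathrm P\big(\mathrm{Bin}(m-1,\alpha k/m)\ge k-1\big)\le\sum_{k>\ell}e^{-Ik}=O(e^{-I\ell}).\tag{15}$$

Let $w_{(i)}$ be the order statistics of $p_2,\dots,p_m$, and define

$$E_1=\{w_{(i)}>\alpha(1+i)/m\text{ for all }i\},\qquad E_2=\Big\{2\sum_{j\ge2}p_j\le m-2\Big\}.$$

Suppose that $E_1\cap E_2$ occurs and that $p_1=\alpha/(m-1)$. Then BH rejects nothing, while $\widehat m_0^{\rm PC}\le m-1$, so the plug-in procedure rejects $H_1$. Consequently

$$\mathrm{FDR}\ge\beta+\alpha m^{-2}\,\mathrm P(E_1\cap E_2).\tag{16}$$

Put $y_j=2p_j-1$. Its mean is the sum of the squared point masses, which is at most $1/(2\ell)$, and its variance tends to $1/3$. Let $\theta=3(1+\varepsilon)/(2\ell)$, and let $Q$ have density $\prod_{j\ge2}\{1-\theta(y_j-\mathrm Ey_j)\}$ with respect to $\mathrm P$. We need three properties of $Q$.

First, $\mathrm E_Qy_j\le-(\varepsilon-o(1))/(2\ell)$. Since $m/\ell\gg\sqrt m$, Chebyshev's inequality gives $Q(E_2)\to1$.

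Second, $Q(p_j\le t)\le(1+2\theta)t$. Applying (5) to the variables $\{(1+2\theta)p_j\}\wedge1$, with $k=1$ and level $(1+2\theta)\alpha$, shows that $Q(E_1)$ is bounded away from zero.

Third, under $Q$ the variable $\log(dQ/d\mathrm P)$ has variance $O(m\theta^2)=O(\ell)$ and mean

$$(1+o(1))\frac{m\theta^2}6=(1+o(1))\frac{I\ell}{1+\varepsilon}.$$

Chebyshev's inequality and a change of measure now give

$$\mathrm P(E_1\cap E_2)\ge\exp\Big\{-(1+o(1))\frac{I\ell}{1+\varepsilon}\Big\}.$$

Since $\ell\asymp m^{1/3}$, the last term of (16) exceeds the bound (15) for large $m$. Hence $\mathrm{FDR}>\alpha$. ∎
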